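# A charging proof of the performance ratio of the MST heuristic for Steiner trees with bounded edge-length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Xue showed that, in the Euclidean plane, subdividing a minimum spanning tree to meet a given edge bound uses at most five times the optimal number of Steiner points. Later work lowered the factor to its exact value, four. We give a short, self-contained proof of the factor four, and hence of the theorem of Lin and Xue. The cost of the heuristic is charged directly to the Steiner points of an arbitrary feasible tree. That tree is never modified, and no bound on its degrees is needed.

*Keywords:* Approximation algorithms; Steiner trees; Minimum spanning trees; Relay placement

## 1. Introduction

Let $P$ be a finite nonempty set of *terminals* in the Euclidean plane, and let $R>0$. A tree whose vertices are points of the plane is *feasible* if it contains $P$ and has no edge longer than $R$. Its vertices outside $P$ are its *Steiner points*. The problem STP-MSPBEL is to find a feasible tree with as few Steiner points as possible. It models the placement of relays in a network with limited transmission range.

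Lin and Xue [4] studied the *MST heuristic*, which subdivides the long edges of a minimum spanning tree of $P$. They proved that its performance ratio is at most 5 [4, Theorem 7]. Their proof takes a shortest optimal tree, eliminates its Steiner points of degree six, splits it into full subtrees, and replaces each of these by an Euler tour. It then uses the fact that a minimum spanning tree needs the fewest subdivision points among all spanning trees.

The exact ratio is 4, as shown by Chen et al. [2] and by Măndoiu and Zelikovsky [5]. (The following outlines of their proofs are from memory.) Chen et al. refine the tour argument by examining the angles along convex paths. The proof of Măndoiu and Zelikovsky is the simplest we know, and the closest to ours. They order the Steiner points outward from a root terminal and delete them in reverse order. At each step they take a new minimum spanning tree of maximum degree at most five, and move the edges of the deleted point to a neighbor within distance $R$. They too need the optimality of minimum spanning trees for subdivision. They also need the theorem that a minimum spanning tree of maximum degree at most five exists [6,7], whose proof has to deal with ties between distances. For other algorithms with better ratios, see [2,3].

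In this note we obtain the ratio 4 by a single count, which uses neither of these auxiliary results. There is no tour, no induction and no intermediate tree. We need only one edge exchange in the minimum spanning tree, the triangle inequality, and the fact that the angle opposite the strictly longest side of a triangle exceeds $60^\circ$.

Three ideas are borrowed. Expressing the cost of a minimum spanning tree by the numbers of components at integer thresholds is standard; see, for example, [1]. The $60^\circ$ argument underlies the degree bounds in [4,6]. Rooting the feasible tree at a terminal, so that every Steiner point has a nearby predecessor, comes from [5]. Our contribution is the charging rule of Lemma 2, which lets one angle count handle all thresholds at once.

Section 2 contains the whole proof, and Section 3 closes with two remarks. The NP-completeness theorem of [4] is independent of the performance ratio and is not treated here.

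## 2. The MST heuristic

We scale the plane so that $R=1$. We write $d$ for Euclidean distance, $l(e)$ for the length of an edge $e$, and $d(q,C)=\min_{x\in C}d(q,x)$. The number of Steiner points of a tree is denoted by $\#(\cdot)$.

The heuristic computes a minimum spanning tree $T$ of $P$, with ties broken arbitrarily. It places $\lceil l(e)\rceil-1$ equally spaced Steiner points on each edge $e$ and returns the resulting feasible tree $T_A$.

Fix a terminal $r$. For an integer $k\geqslant 1$, delete from $T$ all edges longer than $k$. If $C$ is the vertex set of a resulting component and $r\notin C$, we call the pair $(C,k)$ a *cluster*. The same set $C$ may occur in several clusters, with different values of $k$.

**Lemma 1.**

(a) *There are exactly $\#(T_A)$ clusters.*

(b) *If $(C,k)$ is a cluster and $p$ is a terminal outside $C$, then $d(p,C)>k$.*

**Proof.** (a) For each $k$, the number of components avoiding $r$ equals the number of deleted edges. An edge $e$ is deleted for the integers $k$ with $1\leqslant k<l(e)$, and there are $\lceil l(e)\rceil-1$ of these.

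(b) Let $x\in C$. The path in $T$ from $x$ to $p$ has an edge $e$ longer than $k$. Exchanging $e$ for $xp$ gives a spanning tree, so $d(x,p)\geqslant l(e)>k$ by the minimality of $T$. □

Now let $T^*$ be any feasible tree. Root it at $r$, and write $q'$ for the parent of a vertex $q\neq r$. Thus $d(q,q')\leqslant 1$.

**Lemma 2.** *For every cluster $(C,k)$ there is a Steiner point $q$ of $T^*$ such that*

$$d(q,C)\leqslant k<d(q',C). \tag{1}$$

**Proof.** Follow $T^*$ from a point of $C$ to the root. The distance to $C$ starts at $0$ and, by Lemma 1(b), ends above $k$. So some vertex $q\neq r$ on the way satisfies (1). If $q$ were a terminal, it would lie in $C$ by Lemma 1(b). Then $d(q',C)\leqslant 1\leqslant k$, contrary to (1). □

Charge each cluster $(C,k)$ to one Steiner point $q$ satisfying (1), and choose a terminal $x\in C$ with $d(q,x)\leqslant k$ as its *witness*. We show that no Steiner point $q$ is charged more than four times.

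Let $(C,k)$ be charged to $q$, with witness $x$. By (1),

$$d(x,q')>k\geqslant\max\{d(q,x),\,d(q,q')\}. \tag{2}$$

Next let $(C,k)$ and $(D,m)$ be distinct clusters charged to $q$, with $k\leqslant m$ and with witnesses $x$ and $y$. Then $x\notin D$. If $k=m$, this holds because $C$ and $D$ are different components of the same forest. If $k<m$, it holds because

$$d(q',x)\leqslant 1+k\leqslant m<d(q',D).$$

Lemma 1(b), applied to $(D,m)$, therefore gives

$$d(x,y)>m\geqslant\max\{d(q,x),\,d(q,y)\}. \tag{3}$$

Suppose that $t$ clusters are charged to $q$. Consider their $t$ witnesses together with $q'$; none of these points is $q$. By (2) and (3), any two of them, say $u$ and $v$, are strictly farther from each other than either is from $q$. This forces $\angle uqv>60^\circ$. Otherwise, with $a=d(q,u)\leqslant b=d(q,v)$, the law of cosines would give $d(u,v)^2\leqslant a^2+b^2-ab\leqslant b^2$.

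Among any six rays from $q$, two form an angle of at most $60^\circ$. Hence $t+1\leqslant 5$. Summing over the Steiner points of $T^*$ and using Lemma 1(a), we arrive at the result.

**Theorem 3.** *For every finite nonempty set of terminals in the Euclidean plane, every edge bound $R>0$ and every feasible tree $T^*$, the output $T_A$ of the MST heuristic satisfies*

$$\#(T_A)\leqslant 4\,\#(T^*).$$

*In particular, the performance ratio of the heuristic is at most $4$, and so at most $5$.*

## 3. Conclusions

We have proved the approximation theorem of Lin and Xue in the sharp form of [2,5] by counting clusters. Ties cause no difficulty because (2) and (3) are strict, so the regular hexagon, which needs a separate argument in [4], never arises.

The constant cannot be lowered, as a standard example shows. Take the vertices of a regular pentagon of circumradius $R$. The side length lies strictly between $R$ and $2R$, so the heuristic uses four Steiner points, while the center alone suffices.

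Euclidean geometry entered only in the final angle count. In any normed space, (2) and (3) show that the star joining $q$ to $q'$ and the $t$ witnesses is the unique minimum spanning tree of these points, since every other edge is the strictly longest side of a triangle. If every finite subset of the space has a minimum spanning tree of maximum degree at most $\Delta$, then $t+1\leqslant\Delta$. The same charging thus recovers the bound $\Delta-1$ of [5] for such spaces.
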